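# On Temperature Scaling as a Choice of Norm in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier's uncertainty is commonly reported through probabilities calibrated by *Temperature Scaling* (TS) and through a *Conformal Prediction* (CP) set. Experiments show that the temperature trades the size of Adaptive Prediction Sets (APS) against their conditional coverage, but it has not been known which objective a given temperature serves, or how well. We answer both questions up to the calibration temperature $T^*$. For a classifier calibrated at $T^*$, APS at $T<T^*$ minimizes the $L^r$ norm of a confidence-weighted conditional miscoverage, with $r=T^*/(T^*-T)$, among all set predictors of no larger average size, up to an explicit factor below 2. The factor is sharp, does not depend on the distribution or the number of classes, and equals $2/\sqrt3$ at $T=T^*/2$. The weight disappears if the tempered probabilities are not renormalized. Conversely, this temperature is essentially the only minimax-optimal entrywise transformation of the probabilities, and every other temperature has an unbounded worst-case ratio. Finally, we give a score that attains the frontier exactly, for conditional or for class-conditional coverage. Along this family of scores, set size and coverage gaps move monotonically in opposite directions.

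## 1. Introduction

A classifier that supports consequential decisions should indicate how far its predictions can be trusted. Two post-processing tools are standard for deep neural networks. Temperature Scaling (TS) divides the logits by a scalar, fitted so that the softmax values better match observed frequencies (Guo et al., 2017). Conformal Prediction (CP) returns a set of labels that contains the true one with a prescribed probability (Vovk et al., 2005).

The CP guarantee holds on average over inputs, and CP methods differ in how they distribute their errors. The Least Ambiguous set-valued Classifier (LAC) has the smallest sets, but it may concentrate its errors on hard inputs (Sadinle et al., 2019). Adaptive Prediction Sets (APS) spread the errors evenly and can be much larger (Romano et al., 2020).

Dabah and Tirer (2025) found that the temperature controls this tension. Calibrating an overconfident network enlarges its APS sets and improves their class-conditional coverage, and a sweep over temperatures traces a trade-off between the two. Their analysis concerns set size and leaves conditional coverage open. It also leaves open whether the trade-off is a good one. TS was designed for another purpose, and a different set predictor might be far better in both respects.

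We show that the temperature has a precise meaning for APS. Measured relative to the calibration temperature, *the inverse temperature is the Hölder conjugate of the exponent of the norm in which conditional miscoverage is minimized*. Temperatures near zero correspond to the average error, and calibration corresponds to the worst error over inputs.

Our main results are the following.

- We prove that APS at any $T<T^*$ is within a sharp factor $B<2$ of the best predictor of the same average size, in a weighted $L^r$ norm of conditional miscoverage with $r=T^*/(T^*-T)$. Nothing is assumed about the shape of the logits, and miscalibration enters through an explicit additive term (Theorem 3.1).
- We bound the worst-case performance of every entrywise transformation of the probabilities from above and below. The bounds single out TS, at this temperature, as the minimax-optimal choice (Theorem 3.2).
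- We show that the empirical trend is not universal. Lowering the temperature of a calibrated classifier can enlarge its APS sets by a factor polynomial in the number of classes (Proposition 3.3).
- We give a score for which the trade-off is exactly optimal and always monotone. It also covers class-conditional coverage, including the gap metrics of Dabah and Tirer (Theorem 4.1).

## 2. Background and Related Work

Let $(X,Y)$ be an input and its label in $[C]=\{1,\dots,C\}$, and let $\mathbf z(x)$ be the logits of a fixed classifier. Logits equal to $-\infty$ are allowed. For a random variable $Z$, we write $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$. For a vector, $\|\cdot\|_\beta$ is the usual $\ell^\beta$ norm.

### 2.1 Calibration and Temperature Scaling

TS outputs $\boldsymbol\pi_T(x)=\mathrm{softmax}(\mathbf z(x)/T)$. Fix a reference temperature $T^*$, in practice the one found by calibration, and put
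$$
\mathbf p(x)=\boldsymbol\pi_{T^*}(x),\qquad \delta(x)=\frac12\sum_y\big|p_y(x)-\mathbb P(Y=y\mid X=x)\big| .
$$
We call the classifier *calibrated* if $\delta(X)=0$ almost surely. Our results allow $X$ to be the logit vector itself. With that choice, $\delta=0$ is the usual notion of full multiclass calibration, which does not require the classifier to be accurate.

For $0<T<T^*$ we use the notation
$$
\rho=\frac{T}{T^*},\qquad \beta=\frac1\rho,\qquad r=\frac1{1-\rho}.
$$
Thus $1/\beta+1/r=1$ and $\pi_{T,y}=p_y^\beta/\|\mathbf p\|_\beta^\beta$.

### 2.2 Conformal Prediction

Split CP evaluates a score $s$ on $n$ held-out samples, called the *CP set*. It sets $\hat q$ to the $\lceil(n+1)(1-\alpha)\rceil$-th smallest value and returns $\mathcal C(x)=\{y:s(x,y)\le\hat q\}$. For i.i.d. data and any fixed score, $\mathbb P(Y\in\mathcal C(X))\ge1-\alpha$ (Vovk et al., 2005).

**LAC** (Lei and Wasserman, 2014; Sadinle et al., 2019) uses $s(x,y)=1-p_y(x)$.

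**APS** (Romano et al., 2020). Sort the labels by decreasing probability, breaking ties by index, and let $L_y$ be the rank of $y$. With an independent $U\sim\mathrm{Unif}(0,1)$, the score at temperature $T$ is
$$
s_T(x,y)=\sum_{i<L_y}\pi_{T,(i)}(x)+U\,\pi_{T,(L_y)}(x).
$$

**Mondrian CP** (Vovk, 2012) computes a separate threshold for each class.

Two works study the effect of TS on APS theoretically. Dabah and Tirer (2025) derive a condition on the gap between the top two logits under which a set grows with $T$, assuming that the same sample determines the threshold at both temperatures. Xi et al. (2025) derive, under continuity assumptions, an upper bound on the set size that improves as $T$ decreases. Neither compares APS with other predictors or analyzes conditional coverage. Mattei and Loureiro (2026) characterize TS as an information projection and as the only accuracy-preserving linear scaler, without reference to prediction sets.

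Optimal sets are known for marginal and class-conditional constraints (Sadinle et al., 2019) and for weighted averages of class coverages (Ding et al., 2026; Bhattacharyya et al., 2026). Bach (2025) learns trade-offs between size and conditional coverage through a convex loss. We instead determine the objective that an existing method already optimizes.

We borrow several classical ideas. The two estimates in Lemma A.2 are local forms of Hölder's inequality and of Stechkin's bound on best $k$-term approximation (see DeVore, 1998). Theorem 4.1 combines the Neyman–Pearson argument of Sadinle et al. with single crossing in the manner of Karlin and Novikoff (1963). Tempered distributions also have operational meanings in source coding and guessing (Campbell, 1965; Arikan, 1996). To our knowledge, the one given here is new.

## 3. The Effect of TS on the Size and Conditional Coverage of APS

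All proofs are in Appendix A.

### 3.1 Setup

A *set predictor* is any measurable, possibly randomized, map from inputs to sets of labels.

**Metrics.** We evaluate a predictor $\mathcal C$ by its average size and its conditional miscoverage,
$$
\mathrm{AvgSize}(\mathcal C)=\mathbb E|\mathcal C(X)|,\qquad e_{\mathcal C}(x)=\mathbb P(Y\notin\mathcal C(X)\mid X=x).
$$
Both average over the randomization, with the threshold held fixed.

The norm $\|e_{\mathcal C}\|_1$ is the marginal miscoverage, and $\|e_{\mathcal C}\|_\infty\le\alpha$ is conditional coverage. Intermediate norms protect all subpopulations at once. By Hölder's inequality, every set $E$ of inputs with positive probability satisfies
$$
\mathbb P(Y\notin\mathcal C(X)\mid X\in E)\le\frac{\|e_{\mathcal C}\|_r}{\mathbb P(X\in E)^{1/r}}. \tag{1}
$$

**Entrywise rules.** Let $f:[0,1]\to[0,\infty)$ be measurable and vanish exactly at $0$. The *entrywise rule* with map $f$ and threshold $\tau>0$ keeps the label $y$ when
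$$
(1-U)f(p_{(L_y)})+\sum_{i>L_y}f(p_{(i)})\ge\tau. \tag{2}
$$
We call the rule with $f(u)=u^\beta$ *unnormalized APS*. Ordinary APS at temperature $T$ is the same rule, with $\tau=1-q$, applied to the vector $w(x)\mathbf p(x)$, where
$$
w(x)=1/\|\mathbf p(x)\|_\beta .
$$
This weight lies between $1$ and the reciprocal of the confidence $\max_y p_y(x)$.

**The constant.** Put $\xi_0=r^{-1/(r-1)}$ and $\gamma=\rho\,\xi_0$. For $\kappa\ge1$, let $\xi$ be the unique root in $(0,\xi_0)$ of
$$
\xi-\xi^r=\gamma(1-\kappa\xi),\qquad\text{and set}\qquad B_\rho(\kappa)=(1-\kappa\xi)^{-\rho}. \tag{3}
$$
We write $B_\rho=B_\rho(1)$ and $B_\rho(\infty)=\infty$. The function $B_\rho(\kappa)$ is continuous and strictly increasing in $\kappa$, and $1<B_\rho\le2^\rho$ (Lemma A.1).

### 3.2 Each temperature below $T^*$ selects a norm

**Theorem 3.1.** *Let $0<T<T^*$, and let $\mathcal C$ be APS at temperature $T$ with any threshold $q\in(0,1)$. For every distribution, every classifier and every set predictor $\mathcal D$ with $\mathrm{AvgSize}(\mathcal D)\le\mathrm{AvgSize}(\mathcal C)$,*
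$$
\|w\,e_{\mathcal C}\|_r\le B_\rho\,\|w\,e_{\mathcal D}\|_r+(1+B_\rho)\,\|w\,\delta\|_r,\qquad r=\frac{T^*}{T^*-T}. \tag{4}
$$
*For unnormalized APS with any threshold $\tau>0$, the same inequality holds with $w\equiv1$. In neither case can $B_\rho$ be replaced by a smaller constant, even for calibrated classifiers.*

The competitor $\mathcal D$ may know the true distribution, and it receives no allowance in size. Since (4) holds for every threshold, it holds for the random threshold $\hat q$, whatever the size of the CP set.

For example, take a calibrated classifier and $T=T^*/2$. Then $r=2$, $\xi=1/4$ and $B_{1/2}=2/\sqrt3\approx1.155$. No predictor of the same average size can lower the root-mean-square conditional miscoverage of unnormalized APS by as much as 14%, for any number of classes.

**Implications of the theorem.** An overconfident network, used without calibration, runs APS at $T=1<T^*$. Table 1 lists the resulting norms for three networks studied by Dabah and Tirer (2025).

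| Dataset, model | $T^*$ | $r$ at $T=1$ | $B_\rho$ |
|---|---|---|---|
| CIFAR-10, ResNet50 | 1.761 | 2.3 | 1.19 |
| CIFAR-100, ResNet50 | 1.524 | 2.9 | 1.26 |
| ImageNet, ResNet152 | 1.227 | 5.4 | 1.44 |

*Table 1. The exponent and constant of Theorem 3.1, computed from the reported values of $T^*$.*

Up to the calibration error $\delta$, these uncalibrated networks are already near-optimal for a norm with a small exponent. Calibration changes the exponent to $\infty$. A finite exponent permits a predictor to give up on rare, hard inputs. An infinite exponent does not, however many labels those inputs need. This explains how better probabilities can produce larger sets.

### 3.3 TS is the optimal entrywise transformation

One could replace the power $u^\beta$ by some other recalibration map. The next theorem shows that this cannot improve the worst case.

Fix $r\in(1,\infty)$, and let $\rho=1-1/r$ and $\beta=1/\rho$. For a map $f$, let $R_r(f)$ be the supremum of $\|e_{\mathcal C}\|_r/\|e_{\mathcal D}\|_r$, where $\mathcal C$ is the rule (2). The supremum is over all $C$, all calibrated classifiers, all thresholds and all $\mathcal D$ of no larger average size, ignoring ratios $0/0$. For an interval $I$, define the oscillation
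$$
\kappa_I(f)=\frac{\sup_{u\in I}f(u)/u^\beta}{\inf_{u\in I}f(u)/u^\beta}\in[1,\infty].
$$

**Theorem 3.2.** *Every entrywise rule satisfies*
$$
B_\rho\big(\kappa_{(0,1/2)}(f)\big)\le R_r(f)\le B_\rho\big(\kappa_{(0,1]}(f)\big).
$$
*In particular:*

1. *$\min_fR_r(f)=B_\rho$, and the minimum is attained by $f(u)=u^\beta$.*
2. *Every minimizer is a constant multiple of $u^\beta$ on $(0,1/2)$.*
3. *$R_r(u^{\beta'})=\infty$ for every $\beta'>0$ other than $\beta$.*

The two bounds coincide whenever the oscillation of $f$ is already reached on $(0,1/2)$. Only the top label can have probability above $1/2$.

The correspondence between temperatures in $(0,T^*)$ and exponents in $(1,\infty)$ is therefore one-to-one. Part 3 also holds for ordinary APS in the weighted norm of (4). It is a worst-case statement over thresholds, and its examples use small miscoverage levels.

### 3.4 APS beyond the guarantee

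The next proposition marks the limits of Theorem 3.1 at a fixed coverage level.

**Proposition 3.3.** *Fix $\alpha\in(0,1/4)$ and $T\ne T^*$, and at each temperature choose the threshold so that APS has marginal miscoverage $\alpha$. For all large $C$, each of the following occurs for some calibrated classifier.*

1. *If $T<T^*$, a predictor of no larger average size has unweighted norm $\|e\|_r$ smaller than that of APS by a factor of at least $\alpha C^{1-\rho}$.*
2. *If $T<T^*$, the average size at $T$ is $\Omega(\sqrt C)$ times the average size at $T^*$.*
3. *If $T>T^*$, the average size at $T$ is $\Omega(C)$ times the average size at $T^*$.*

Since $1\le w\le C^{1-\rho}$, Theorem 3.1 bounds the factor in part 1 by $B_\rho C^{1-\rho}$. So renormalizing the tempered probabilities costs a factor of exactly this order in the worst case.

In parts 2 and 3, APS at $T^*$ has exact conditional coverage, so the larger sets buy nothing. Part 2 shows that the increasing trend seen in experiments cannot be proved for APS from calibration alone. We next construct a family for which it can.

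## 4. An Exact and Monotone Trade-off

### 4.1 The geometric score

Let $v$ be the tail mass in (2) for $f(u)=u$, which is one minus the APS score at $T^*$. The $\ell^\beta$ norm of that tail is at most $p_y^{1-\rho}v^\rho$, with equality when the remaining labels are equiprobable. Unnormalized APS thus approximates a geometric mean of the quantities thresholded by LAC and APS. We now use that mean directly.

To treat both kinds of conditional coverage together, let $G$ be either $X$ or $Y$. Assume that every class has positive probability and that $P:=p_Y(X)$ is positive almost surely. Let $F_g$ be the distribution function of $P$ given $G=g$. For a pair $(x,y)$, with $g=x$ or $g=y$ respectively, define the conditional p-value
$$
V(x,y)=(1-U)F_g\big(p_y(x)-\big)+U\,F_g\big(p_y(x)\big).
$$
For $G=X$ and a calibrated classifier without ties, $V$ is one minus the APS score at $T^*$, with $1-U$ in place of $U$. For $G=Y$, it is the population version of the Mondrian p-value.

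For $\rho\in(0,1]$ and $\theta>0$, define the *geometric sets*
$$
\mathcal G_{\rho,\theta}(x)=\{y:\ p_y(x)^{1-\rho}\,V(x,y)^{\rho}\ge\theta\}. \tag{5}
$$
The score tends to that of LAC as $\rho\to0$. At $\rho=1$ it gives APS or Mondrian CP. In this section $e_{\mathcal C}(G)=\mathbb P(Y\notin\mathcal C(X)\mid G)$.

### 4.2 Size increases and coverage gaps decrease with $\rho$

**Theorem 4.1.** *Let $0<\rho<\rho'\le1$, and let $\mathcal G=\mathcal G_{\rho,\theta}$ and $\mathcal G'=\mathcal G_{\rho',\theta'}$ have the same marginal miscoverage.*

1. *For every classifier and every convex $\varphi:\mathbb R\to\mathbb R$,*
$$\mathbb E\varphi(e_{\mathcal G'}(G))\le\mathbb E\varphi(e_{\mathcal G}(G)).$$
2. *If the classifier is calibrated, then $\mathrm{AvgSize}(\mathcal G')\ge\mathrm{AvgSize}(\mathcal G)$.*
3. *If the classifier is calibrated and $r=1/(1-\rho)$, then $\|e_{\mathcal G}(G)\|_r\le\|e_{\mathcal D}(G)\|_r$ for every predictor $\mathcal D$ with $\mathrm{AvgSize}(\mathcal D)\le\mathrm{AvgSize}(\mathcal G)$.*
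4. *If both thresholds are instead computed by split CP from $n$ i.i.d. samples, with $\alpha(n+1)\ge1$, then parts 1 and 2 hold in expectation over the CP set.*

Take $G=Y$ with balanced classes, and write $e_y$ for the miscoverage of class $y$. The population versions of the two metrics of Dabah and Tirer (2025) are
$$
\mathrm{AvgCovGap}=\mathbb E|e_Y-\alpha|,\qquad
\mathrm{TopCovGap}=\min_{c\in\mathbb R}\Big\{c+\frac CJ\,\mathbb E\big(|e_Y-\alpha|-c\big)_+\Big\}.
$$
The second is the mean of the $J$ largest gaps, with $J$ equal to 5% of the classes in their experiments. Both integrands are convex in $e_Y$. By part 1, both metrics are nonincreasing in $\rho$ for *every* classifier.

When $G=Y$, the p-values must be estimated. The effect on coverage is controlled as follows.

**Proposition 4.2.** *Let $\hat{\mathcal G}$ be defined by (5) with a nonnegative estimate $\hat V$ in place of $V$, where $|\hat V-V|\le\varepsilon$. If $\hat{\mathcal G}$ and $\mathcal G$ have the same $\rho$ and the same marginal miscoverage, then $\mathbb E|e_{\hat{\mathcal G}}(G)-e_{\mathcal G}(G)|\le2\varepsilon$.*

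## 5. Guidelines for Practitioners

Dabah and Tirer (2025) recommend one temperature for the reported probabilities and a second, found by a scan, for the prediction sets. Our results give a way to choose the second one directly.

First, decide how strongly small subpopulations should be protected. The bound (1) turns this decision into an exponent $r$. Then set
$$
T=T^*(1-1/r).
$$
Temperatures above $T^*$ correspond to no norm and carry the risk in Proposition 3.3(3).

Second, if all inputs should count equally, omit the renormalization or use the geometric score with $\rho=1-1/r$. For $G=X$, the geometric score needs only the softmax and APS values that are already computed.

Third, if class-conditional coverage is the goal, use the geometric score with $G=Y$ and estimate $V$ on data disjoint from the CP set. Marginal coverage then holds regardless of the quality of the estimate. With very few samples per class, however, Proposition 4.2 gives little control of the class-conditional gaps.

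## 6. Conclusion

Below the calibration temperature, TS selects the norm in which APS controls conditional miscoverage. It is optimal for that norm up to a sharp factor below 2, and no entrywise transformation has a better worst case. The geometric score removes the remaining factor and makes the trade-off monotone.

The optimality statements are informative when the full probability vector is close to calibrated, which is stronger than calibration of the top confidence. They concern APS rather than its regularized variant. The class-conditional results concern the geometric score rather than APS itself. We have not addressed the eventual decline of set size far above $T^*$, and we report no experiments.

## Appendix A. Proofs

We repeatedly use the identities $\rho r=r/\beta=r-1$ and $(\beta-1)(r-1)=1$.

### A.1 The constant

**Lemma A.1.** *The root $\xi$ in (3) exists and is unique. The function $B_\rho(\kappa)$ is continuous and strictly increasing in $\kappa$, and $1<B_\rho\le2^\rho$. Moreover, put*
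$$
B=B_\rho(\kappa),\qquad t=1-\kappa\xi,\qquad\lambda=\xi^{r-1},\qquad\eta=\frac{\rho}{1-\lambda}.
$$
*Then $t,\eta\in(0,1)$ and $B^r=t^{1-r}$, and the function $\psi(u)=u^{r-1}-(1-\lambda)u^r$ satisfies*
$$
\max_{u\ge0}\psi(u)=\psi(\eta)=\lambda B^r. \tag{6}
$$

*Proof.* On $[0,\xi_0]$, the function $u-u^r$ increases strictly from $0$ to $\gamma$, while $\gamma(1-\kappa u)$ decreases strictly from $\gamma$. So there is a unique root in $(0,\xi_0)$. It is continuous and strictly decreasing in $\kappa$. The same is true of $t=(\xi-\xi^r)/\gamma\in(0,1)$. The claims about $B=t^{-\rho}$ as a function of $\kappa$ follow, as do $B>1$ and $B^r=t^{1-r}$.

For $B_\rho\le2^\rho$ it suffices to show that $\xi\le1/2$ when $\kappa=1$. If $r\le2$, then $r\ge2^{r-1}$, so $\xi<\xi_0\le1/2$. If $r>2$, then $\xi_0>1/2$ and $\gamma\le1-1/r\le1-2^{1-r}$. Hence $u-u^r\ge\gamma(1-u)$ at $u=1/2$, and again $\xi\le1/2$.

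Since $\xi<\xi_0$, we have $\lambda<1/r$, and so $\eta<1$. Differentiation shows that $\psi$ is maximal at $\eta$, with
$$
\psi(\eta)=\frac{\eta^{r-1}}r=\Big(\frac\gamma{1-\lambda}\Big)^{r-1}.
$$
Equation (3) reads $\xi(1-\lambda)=\gamma t$. Therefore $\psi(\eta)=(\xi/t)^{r-1}=\lambda B^r$. ∎

### A.2 An inequality for a single input

**Lemma A.2.** *Let $h\ge0$ be bounded and nonincreasing on $(0,C]$, let $k,k'\in[0,C]$, and put*
$$
e=\int_k^Ch,\qquad e'=\int_{k'}^Ch,\qquad N=\int_k^Ch^\beta .
$$
*Suppose that $N\le\kappa$, and that $N\ge1$ if $k>0$. Then, in the notation of Lemma A.1,*
$$
k+\lambda e^r\le k'+\lambda B^r(e')^r. \tag{7}
$$

*Proof.* **The case $k\le k'$.** Hölder's inequality on $(k,k']$ gives
$$
(e-e')^r\le(k'-k)N^{r-1}\le\kappa^{r-1}(k'-k).
$$
By convexity of $u^r$, and since $1-t=\kappa\xi$,
$$
e^r\le\frac{(e-e')^r}{(1-t)^{r-1}}+\frac{(e')^r}{t^{r-1}}\le\frac{k'-k}{\lambda}+B^r(e')^r .
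$$
This is (7).

**The case $k>k'$.** Here $k>0$, so $N\ge1$ and $e'\ge e>0$. Let $c=h(k)$. Since $h\le c$ on $(k,C]$,
$$
1\le N^{r-1}\le(c^{\beta-1}e)^{r-1}=c\,e^{r-1}.
$$
Since $h\ge c$ on $(k',k]$, we have $e'-e\ge c(k-k')$. Together these give $k-k'\le e^{r-1}(e'-e)$. By (6),
$$
k-k'+\lambda e^r\le(e')^r\,\psi(e/e')\le\lambda B^r(e')^r. \qquad∎
$$

### A.3 The upper bounds in Theorems 3.1 and 3.2

Suppose that $a\le f(u)/u^\beta\le\kappa a$ on $(0,1]$, for some $a>0$ and finite $\kappa$. Let $\mathcal C$ be the rule (2) applied to $w(x)\mathbf p(x)$, where either $w\equiv1$ or $w=1/\|\mathbf p\|_\beta$. In both cases the entries of $w\mathbf p$ lie in $[0,1]$. This covers APS and unnormalized APS with $\kappa=1$, and every entrywise rule with $\kappa=\kappa_{(0,1]}(f)<\infty$.

For a predictor $\mathcal D$, let
$$
\hat e_{\mathcal D}(x)=\sum_yp_y(x)\,\mathbb P(y\notin\mathcal D(x))
$$
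be its miscoverage according to the model.

Fix $x$. Define $h_0(s)=w\,p_{(\lceil s\rceil)}$ for $s\in(0,C]$, and
$$
k=\sup\Big\{s\in[0,C]:\int_s^Cf(h_0)\ge\tau\Big\},
$$
with $k=0$ if the set is empty. By continuity, $\int_k^Cf(h_0)\le\tau$, with equality if $k>0$.

For the label of rank $L$, the left side of (2) equals $\int_{L-1+U}^Cf(h_0)$. Almost surely, that label is therefore kept exactly when $L-1+U\le k$. It follows that
$$
\mathbb E|\mathcal C(x)|=k,\qquad w\,\hat e_{\mathcal C}(x)=\int_k^Ch_0 .
$$
Let $k'=\mathbb E|\mathcal D(x)|$. Among inclusion probabilities that sum to $k'$, the covered mass is largest when the most probable labels are filled first. Hence $w\,\hat e_{\mathcal D}(x)\ge\int_{k'}^Ch_0$.

Now put $\theta=(\tau/(\kappa a))^{1/\beta}$, which does not depend on $x$, and $h=h_0/\theta$. The bounds on $f$ give $\int_k^Ch^\beta\le\kappa$, and $\int_k^Ch^\beta\ge1$ if $k>0$. Apply Lemma A.2 and average over $X$:
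$$
\mathrm{AvgSize}(\mathcal C)+\frac{\lambda}{\theta^r}\|w\hat e_{\mathcal C}\|_r^r\le\mathrm{AvgSize}(\mathcal D)+\frac{\lambda B^r}{\theta^r}\|w\hat e_{\mathcal D}\|_r^r .
$$
If $\mathrm{AvgSize}(\mathcal D)\le\mathrm{AvgSize}(\mathcal C)$, this yields $\|w\hat e_{\mathcal C}\|_r\le B\|w\hat e_{\mathcal D}\|_r$.

Finally, $|e_{\mathcal D}-\hat e_{\mathcal D}|\le\delta$ for every predictor, because both are averages of the same $[0,1]$-valued function of the label. Two applications of Minkowski's inequality give
$$
\|we_{\mathcal C}\|_r\le B\|we_{\mathcal D}\|_r+(1+B)\|w\delta\|_r .
$$
This proves (4) and the upper bound in Theorem 3.2. ∎

### A.4 The lower bounds in Theorems 3.1 and 3.2

Write $g(u)=f(u)/u^\beta$. Choose $h_1,h_2\in(0,1/2)$ with $\kappa:=g(h_2)/g(h_1)\ge1$. For a small $\tau$, put
$$
d_i=\frac{\tau}{f(h_i)},\qquad D=\Big(\frac{\tau}{g(h_2)}\Big)^{r-1}.
$$
Since $d_ih_i^\beta=\tau/g(h_i)$, we have
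$$
(d_1h_1)^r=\kappa^{r-1}d_1D,\qquad(d_2h_2)^r=d_2D. \tag{8}
$$
In each example, $X$ takes two values, I and II, with probabilities $\omega_1$ and $\omega_2$, and $Y$ is drawn from $\mathbf p(X)$. The classifier is thus calibrated. On a given input, $(k,e)$ denotes the expected size and miscoverage of the rule, and $(k',e')$ those of the competitor.

**Finite oscillation.** Suppose that $\kappa_{(0,1/2)}(f)<\infty$, so that $g$ is bounded on $(0,1/2)$. Take $B,t,\lambda,\eta$ from Lemma A.1 for the value $\kappa$, and let $m=t\,d_1h_1/(1-t)$. Choose $\tau$ so small that $d_1<1$, $d_2<\eta$ and $m<1-2h_1$. With $C=M+2$, define
$$
\mathbf p(\mathrm I)=\Big(1-h_1-m,\ h_1,\ \frac mM,\dots,\frac mM\Big),\qquad\mathbf p(\mathrm{II})=(1-h_2,\ h_2,\ 0,\dots,0).
$$

*Input I.* As $M\to\infty$, we have $Mf(m/M)=O(M^{1-\beta})\to0$. So for large $M$, the rule keeps the first label, drops all the small ones, and drops the second with a probability tending to $d_1$. Let the competitor always keep exactly the first two labels. In the limit,
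$$
k'-k=d_1,\qquad e=d_1h_1+m=\frac{d_1h_1}{1-t},\qquad e'=m=te .
$$
Using $B^r=t^{1-r}$, then (8) and $1-t=\kappa\xi$,
$$
e^r-B^r(e')^r=(1-t)e^r=\frac{\kappa^{r-1}d_1D}{(1-t)^{r-1}}=\frac D\lambda(k'-k).
$$

*Input II.* The rule keeps the first label and drops the second with probability $d_2$. Let the competitor keep the first and drop the second with probability $d_2/\eta$. Then
$$
k'-k=d_2(1-1/\eta),\qquad e=d_2h_2,\qquad e'=e/\eta .
$$
Dividing the equality $\psi(\eta)=\lambda B^r$ by $\eta^r$ gives $\lambda(1-B^r\eta^{-r})=1-1/\eta$. By (8),
$$
e^r-B^r(e')^r=d_2D(1-B^r\eta^{-r})=\frac D\lambda(k'-k).
$$

The difference $k'-k$ is positive on I and negative on II. For each large $M$, choose $\omega_1,\omega_2$ so that its mean is zero. The two predictors then have the same average size. The weights converge to positive limits, and the two identities give $\|e_{\mathcal C}\|_r/\|e_{\mathcal D}\|_r\to B_\rho(\kappa)$.

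Letting $\kappa$ approach $\kappa_{(0,1/2)}(f)$ proves the lower bound in Theorem 3.2 when the oscillation is finite. Taking $f(u)=u^\beta$ shows that $B_\rho$ is sharp for unnormalized APS.

**Sharpness for APS.** Take $f(u)=u^\beta$ and $h_1=h_2$ in this example, and run APS with $1-q=\tau/\|\mathbf p(\mathrm{II})\|_\beta^\beta$. On II it is the rule above. On I it is that rule with threshold
$$
\tau'=\tau\,\|\mathbf p(\mathrm I)\|_\beta^\beta\big/\|\mathbf p(\mathrm{II})\|_\beta^\beta .
$$
Use the same competitor, and again choose $\omega_1,\omega_2$ to equalize the average sizes. Let $M\to\infty$ and then $\tau\to0$. In this limit $\tau'/\tau\to1$ and $w(\mathrm I)/w(\mathrm{II})\to1$. Since $d_1$, $d_2$ and $m$ are all proportional to $\tau$, the ratio $\|we_{\mathcal C}\|_r/\|we_{\mathcal D}\|_r$ tends to $B_\rho$.

**Infinite oscillation.** If $\kappa_{(0,1/2)}(f)=\infty$, then $\kappa$ can be chosen arbitrarily large. Take $C=2$, with probability vectors $(1-h_1,h_1)$ and $(1-h_2,h_2)$. Choose $\tau$ so that $d_1,d_2<1/2$, and weights with $\omega_1d_1=\omega_2d_2$.

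The rule drops the second label with probability $d_1$ on I and $d_2$ on II. Let the competitor drop it with probability $0$ on I and $2d_2$ on II. The average sizes agree, and by (8),
$$
\frac{\|e_{\mathcal C}\|_r^r}{\|e_{\mathcal D}\|_r^r}=\frac{1+\kappa^{r-1}}{2^r}.
$$
This is unbounded, which completes the lower bound.

Parts 1–3 of Theorem 3.2 follow from the two bounds and the strict monotonicity of $B_\rho(\cdot)$. For two classes, the weight $w$ and the softmax normalizer at any fixed temperature lie between positive constants. The last example therefore also gives an unbounded weighted ratio for ordinary APS at any other temperature. ∎

### A.5 Proof of Proposition 3.3

Write $\tau=1-q$ and $\beta=T^*/T$. In each example, $Y$ is drawn from $\mathbf p(X)$, and vectors are padded with zeros where needed.

**Part 1.** Let $\mathbf p(X)$ be uniform with probability $1/C$ and equal to $(1,0,\dots,0)$ otherwise. TS changes neither vector. So APS has $e\equiv\alpha$ and average size $(1-\alpha)(2-1/C)\ge1-1/C$.

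Let the competitor return the empty set on the uniform input and the top label otherwise. Its average size is $1-1/C$, and its norm is $\|e\|_r=C^{-1/r}=C^{-(1-\rho)}$.

**Part 2.** Here $\beta>1$. Fix an integer $M$ with $4^\beta M^{1-\beta}\le1/2$. Let $N\ge M$ be the largest integer with $N+N^2\le C$. Take two equally likely inputs:

- Input I has $N$ labels of probability $(1-\alpha)/N$ and a tail of $N^2$ labels of probability $\alpha/N^2$.
- Input II has one label of probability $1-2\alpha$ and a tail of $MN$ labels of probability $2\alpha/(MN)$.

At $T^*$, the expected sizes are $N$ and $1+MN/2$.

At $T$, let $\tau_1$ and $\tau_2$ be the tempered masses of the two tails. The normalizer $\|\mathbf p\|_\beta^\beta$ is at most $N^{1-\beta}$ on I and at least $2^{-\beta}$ on II. Hence
$$
\tau_1\ge\alpha^\beta N^{1-\beta},\qquad\tau_2\le(4\alpha)^\beta(MN)^{1-\beta}\le\tau_1/2 .
$$
If $\tau\ge\tau_2$, the miscoverage is at least $2\alpha$ on II and positive on I, so its mean exceeds $\alpha$. Therefore $\tau<\tau_1/2$, and APS keeps at least half of the tail of I in expectation. The average size is then at least $N^2/4$, against $O(N)$ at $T^*$.

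**Part 3.** Here $\beta<1$. Take two equally likely inputs with vectors
$$
\Big(1-\alpha,\ \frac\alpha{C-1},\dots,\frac\alpha{C-1}\Big)\qquad\text{and}\qquad(1,0,\dots,0).
$$
At $T^*$, both expected sizes are at most 1.

At $T$, the miscoverage on the second input is $\tau$, so $\tau\le2\alpha<1/2$. On the first input, the top label has tempered probability at most $\alpha^{-\beta}(C-1)^{\beta-1}=o(1)$, and every other label at most $1/(C-1)$. Keeping tempered mass $1-\tau>1/2$ therefore requires $(1/2-o(1))C$ labels in expectation. ∎

### A.6 Proof of Theorem 4.1

We use the distributional transform (Rüschendorf, 2009). If $P$ has distribution function $F$ and $U$ is an independent uniform variable, then $(1-U)F(P-)+UF(P)$ is uniform, and the quantile function of $F$ maps it back to $P$ almost surely.

Apply this conditionally on $G$. Then $V=V(X,Y)$ is uniform given $G$, and $P=Q_G(V)$, where the quantile function $Q_G$ is positive and nondecreasing on $(0,1)$. The map $v\mapsto Q_G(v)^{1-\rho}v^\rho$ is strictly increasing. So, up to a null set,
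$$
\{Y\notin\mathcal G(X)\}=\{V<e_{\mathcal G}(G)\}. \tag{9}
$$
If the classifier is calibrated, every predictor $\mathcal D$ satisfies
$$
\mathrm{AvgSize}(\mathcal D)\ge\mathbb E\sum_{y:\,p_y(X)>0}\mathbf 1\{y\in\mathcal D(X)\}=\mathbb E\,\frac{\mathbf 1\{Y\in\mathcal D(X)\}}{P}. \tag{10}
$$
Equality holds for geometric sets, since a label with $p_y=0$ has $V=0$ and is excluded.

**Single crossing.** Since $\rho\ne\rho'$, there are $p_0,v_0>0$ with $p_0^{1-\rho}v_0^\rho=\theta$ and $p_0^{1-\rho'}v_0^{\rho'}=\theta'$. Put $a=\log(P/p_0)$ and $b=\log(V/v_0)$, and define
$$
\ell=(1-\rho)a+\rho b,\qquad\ell'=(1-\rho')a+\rho'b .
$$
Then $Y\in\mathcal G$ exactly when $\ell\ge0$, and $Y\in\mathcal G'$ exactly when $\ell'\ge0$. Also,
$$
(\rho'-\rho)a=\rho'\ell-\rho\ell',\qquad(\rho'-\rho)b=(1-\rho)\ell'-(1-\rho')\ell .
$$
Let $A'=\{Y\in\mathcal G'\setminus\mathcal G\}$ and $A=\{Y\in\mathcal G\setminus\mathcal G'\}$. The last two identities show that
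$$
P\le p_0,\ V\ge v_0\ \text{ on }A',\qquad P\ge p_0,\ V\le v_0\ \text{ on }A .
$$
Equal marginal miscoverage means that $\mathbb P(A)=\mathbb P(A')$.

**Part 1.** Let $\varphi'$ be the right derivative of $\varphi$, which is nondecreasing. By (9),
$$
\mathbb E\varphi(e_{\mathcal G}(G))=\varphi(0)+\mathbb E\big[\varphi'(V)\mathbf 1\{Y\notin\mathcal G\}\big],
$$
and likewise for $\mathcal G'$. Hence
$$
\mathbb E\varphi(e_{\mathcal G'}(G))-\mathbb E\varphi(e_{\mathcal G}(G))=\mathbb E\big[\varphi'(V)(\mathbf 1_A-\mathbf 1_{A'})\big]\le\varphi'(v_0)\big(\mathbb P(A)-\mathbb P(A')\big)=0 .
$$

**Part 2.** By equality in (10),
$$
\mathrm{AvgSize}(\mathcal G')-\mathrm{AvgSize}(\mathcal G)=\mathbb E\,\frac{\mathbf 1_{A'}-\mathbf 1_A}{P}\ge\frac{\mathbb P(A')-\mathbb P(A)}{p_0}=0 .
$$

**Part 3.** Given $G$, the function $\chi(v)=\mathbb P(Y\in\mathcal D\mid G,V=v)$ takes values in $[0,1]$ and integrates to $1-e_{\mathcal D}(G)$. Since $1/Q_G$ is nonincreasing, (10) gives
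$$
\mathrm{AvgSize}(\mathcal D)\ge\mathbb E\int_0^1\frac{\chi(v)}{Q_G(v)}\,dv\ge\mathbb E\int_{e_{\mathcal D}(G)}^1\frac{dv}{Q_G(v)} .
$$
By (9), equality holds for $\mathcal D=\mathcal G$. Now consider, for $e\in[0,1]$,
$$
\Phi_G(e)=\int_e^1\frac{dv}{Q_G(v)}+\frac{e^r}{r\theta^r}.
$$
It is finite almost surely, because $\mathbb E[1/P]\le C$. Its derivative at almost every $v$ is $v^{r-1}/\theta^r-1/Q_G(v)$. This is negative exactly when $Q_G(v)^{1-\rho}v^\rho<\theta$. So $\Phi_G$ is minimized at $e_{\mathcal G}(G)$, and
$$
\mathrm{AvgSize}(\mathcal G)+\frac{\|e_{\mathcal G}(G)\|_r^r}{r\theta^r}\le\mathrm{AvgSize}(\mathcal D)+\frac{\|e_{\mathcal D}(G)\|_r^r}{r\theta^r}.
$$
The claim follows.

**Part 4.** Given $G$, the variable $P^{1-\rho}V^\rho$ is a strictly increasing function of a uniform variable. Its distribution is therefore continuous.

Split CP takes $\theta$ to be the $j$-th smallest of $n$ independent copies of this variable, where $j=\lfloor\alpha(n+1)\rfloor\ge1$. The resulting marginal miscoverage has the $\mathrm{Beta}(j,n+1-j)$ distribution, whatever the value of $\rho$.

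For fixed $\rho$, the sets are nested in $\theta$. So the marginal miscoverage determines the event $\{Y\in\mathcal G\}$ up to a null set. It therefore determines $e_{\mathcal G}(G)$ and, under calibration, the average size. Parts 1 and 2 hold at each value of the marginal miscoverage, and integrating them against the common Beta distribution proves the claim. ∎

### A.7 Proof of Proposition 4.2

Write $e_\theta$ and $\hat e_\theta$ for the miscoverage given $G$ of the exact and estimated rules at threshold $\theta$.

If $V>e_\theta+\varepsilon$, put $v=V-\varepsilon>e_\theta$. Then $P^{1-\rho}\hat V^\rho\ge Q_G(v)^{1-\rho}v^\rho\ge\theta$, so the estimated rule covers $Y$. In the same way, it misses $Y$ if $V<e_\theta-\varepsilon$. Since $V$ is uniform given $G$, it follows that $|\hat e_\theta-e_\theta|\le\varepsilon$.

Now suppose that $\mathbb E\hat e_{\hat\theta}=\mathbb Ee_\theta$. The miscoverage $e_\theta$ is nondecreasing in $\theta$ for every value of $G$, so
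$$
\mathbb E|e_{\hat\theta}-e_\theta|=|\mathbb Ee_{\hat\theta}-\mathbb Ee_\theta|=|\mathbb Ee_{\hat\theta}-\mathbb E\hat e_{\hat\theta}|\le\varepsilon .
$$
The triangle inequality gives $\mathbb E|\hat e_{\hat\theta}-e_\theta|\le2\varepsilon$. ∎
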